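# A Golden-Ratio Threshold for Undominated Approximate Nash Stability in Symmetric FEN-Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FEN-hedonic games with distance-based preferences, a player judges a coalition by two distances, one for missing friends and one for present enemies. If the two are added, every symmetric game has a Nash-stable outcome. We ask how much of this guarantee survives under other norms. Call an outcome $\alpha$-stable if no player can, by changing coalitions, reduce her combined distance by a factor greater than $\alpha$, or reduce one of the two distances without increasing the other. For the $p$-norm, every symmetric game has an $\alpha$-stable outcome if and only if $\alpha\ge\varphi^{1-1/p}$, where $\varphi$ is the golden ratio. If the second requirement is replaced by individual stability and $p<\infty$, the threshold is $2^{1-1/p}$. At either threshold, a stable outcome can be found in linear time when each player knows boundedly many others. For every factor $\alpha\geq1$ below it, deciding existence is NP-complete, even for some constant bound on the number of known players.

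## 1 Introduction

In a hedonic game, players split into coalitions, and each player cares only about the coalition she belongs to (Banerjee, Konishi, and Sönmez 2001; Bogomolnaia and Jackson 2002). Rey and Rey (2022) represent such games by distances. A player divides the others into friends, enemies, and neutral players (FEN), and ranks the first two groups. A directed Hausdorff–Kendall-tau distance then assigns two numbers to each coalition: $\delta^+$ for the friends it lacks and $\delta^-$ for the enemies it contains. The player minimizes $\delta^++\delta^-$.

Rey and Rey point out that the sum could be replaced by another norm, such as the Euclidean one, and list this as future work. The change is natural, since a player may find one more enemy harder to bear when she already faces many. It does, however, give up additive separability. With it goes the classical argument that symmetric games have a Nash-stable outcome.

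Our question is what a change of norm costs in stability. We allow a player to overlook a small gain that comes from trading friends against enemies, but not a gain that involves no trade-off. For every $p$-norm, we determine exactly how large the overlooked gains have to be in symmetric games. For the Euclidean norm the factor is $\sqrt\varphi\approx1.272$, where $\varphi=(1+\sqrt5)/2$. Although this norm treats friends and enemies alike, the optimal factor is attained by a potential that is biased towards friends.

### 1.1 Related Work

Bogomolnaia and Jackson (2002) show by a potential function that symmetric additively separable games have Nash-stable outcomes. Suksompong (2015) extends this to subset-neutral games. Existence also holds in symmetric FEN-hedonic games in which friends take lexicographic priority (Chen, Csáji, Roy, and Simola 2023). It fails in symmetric fractional hedonic games with negative weights (Bilò et al. 2018).

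For distance-based preferences, Rey and Rey (2022) prove that deciding the existence of a Nash-stable outcome is NP-complete, for the 1-norm and for the 2-norm. Their reduction relies on a player who likes someone who dislikes her, so it does not apply to symmetric games. We borrow this familiar run-and-chase pattern, as well as the practice of embedding an unstable game into a reduction (see also Peters and Elkind 2015). Here the chase has to be produced by the norm alone. Our ban on gains without a trade-off is modelled on possible Nash stability under the polarized responsive extension (Kerkmann et al. 2020).

Related questions have been studied for strategic games. Harks and Klimm (2012) characterize the cost functions that guarantee pure equilibria in weighted congestion games. Obtaining approximate equilibria from a potential that only approximates the players' costs is an established technique (Chen and Roughgarden 2009). Rahn and Schäfer (2015) find a sharp factor for the convergence of group deviations in polymatrix coordination games. The golden ratio occurs in the guarantees of Anshelevich and Sekar (2014), for a different model with asymmetric additive utilities. To our knowledge, symmetric games with a non-linear norm of $(\delta^+,\delta^-)$ have not been studied.

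### 1.2 Contribution

Section 3 defines $(\alpha,\beta)$-stability. It tolerates a factor $\alpha$ for arbitrary moves and a factor $\beta\le\alpha$ for moves into enemy-free coalitions, and it forbids gains without a trade-off. Section 4 explains this choice.

Our main result concerns monotone norms that are invariant under exchanging the two coordinates and are scaled so that $\|(1,0)\|=1$. Every symmetric game has an $(\alpha,\beta)$-stable outcome if and only if

$$\alpha\ \ge\ \kappa(\beta):=\max_{a,b\ge0,\ (a,b)\neq(0,0)}\frac{a+b/\beta}{\|(a,b)\|}.$$

For $\beta=1$, invariance is not needed, provided that also $\|(0,1)\|=1$. Section 5 proves existence (Theorem 8). Section 6 proves that any smaller $\alpha$ makes existence NP-complete, even if all friends are tied, all enemies are tied, and the number of known players is bounded by a constant (Theorem 11). The two ends of the trade-off are as follows.

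| Least guaranteed $\alpha$ | 1-norm | 2-norm | $p$-norm | maximum norm |
|---|---|---|---|---|
| $\beta=\alpha$ | $1$ | $\sqrt\varphi$ | $\varphi^{1-1/p}$ | $\varphi$ |
| $\beta=1$ | $1$ | $\sqrt2$ | $2^{1-1/p}$ | $2$ |

A single outcome attains the factor $\varphi$ for all these norms at once. We also show that $\kappa(1)$ is the exact threshold for the convergence of approximate improvement dynamics in symmetric games.

The lower bounds in the first row use the ban on gains without a trade-off. If the ban is dropped, our existence results still hold, but we do not determine the exact threshold.

## 2 Preliminaries

We first recall the games and then describe the distances.

### 2.1 Hedonic Games

Let $N$ be a set of $n$ players. A *coalition structure* $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the coalition containing $i$. In a *move*, player $i$ leaves $\Gamma(i)$ for a different coalition $C\cup\{i\}$, where $C\in\Gamma\cup\{\emptyset\}$. The move is *welcome* if no member of $C$ is made worse off. The structure is *Nash-stable* if no move benefits the moving player, and *individually stable* if no welcome move does.

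Player $i$ has disjoint sets $N_i^+$ of friends and $N_i^-$ of enemies, each weakly ordered by $\unrhd_i$. She knows at most $d$ players, that is, $|N_i^+\cup N_i^-|\le d$. For a friend $f$ and an enemy $e$, put

$$w_i(f)=1+|\{f'\in N_i^+: f\rhd_i f'\}|,\qquad w_i(e)=1+|\{e'\in N_i^-: e'\rhd_i e\}|.$$

A game is *symmetric* if friendship and enmity are mutual and $w_i(j)=w_j(i)$ whenever $i$ knows $j$. It is *flat* if every player ties all her friends and ties all her enemies, so that all weights are $1$. A flat symmetric game is thus an undirected graph with friend edges and enemy edges.

### 2.2 Distance Measures

By Rey and Rey (2022, Proposition 4), the two distances between $i$'s preferences and a coalition $C\ni i$ are

$$\delta_i^+(C)=\sum_{f\in N_i^+\setminus C}w_i(f),\qquad \delta_i^-(C)=\sum_{e\in N_i^-\cap C}w_i(e).$$

These formulas may be taken as the definition. Fix a constant $\mu>0$ and a norm on $\mathbb R^2$. Player $i$ minimizes

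$$\delta_i(C)=\|z_i(C)\|,\qquad\text{where } z_i(C)=\big(\delta_i^+(C),\ \mu\,\delta_i^-(C)\big).$$

Throughout, the norm satisfies $\|(1,0)\|=\|(0,1)\|=1$ and is *monotone*, that is, nondecreasing in each coordinate on $\mathbb R^2_{\ge0}$. The scaling loses no generality, because $\mu$ carries the relative importance of enemies. For $a,b\ge0$ we have

$$\max\{a,b\}\le\|(a,b)\|\le a+b. \tag{1}$$

A vector $z'$ *dominates* $z$ if $z'\le z$ componentwise and $z'\ne z$. A function on $\mathbb R^2_{\ge0}$ is *strictly monotone* if it is smaller at $z'$ than at $z$ whenever $z'$ dominates $z$. The norm is *exchangeable* if $\|(a,b)\|=\|(b,a)\|$ for all $a,b\geq0$. All $p$-norms are exchangeable, and those with $p<\infty$ are strictly monotone.

**Example 1.** Let $\mu=1$, and let $i$ have three tied friends and two tied enemies. Alone, her vector is $(3,0)$. With one friend and both enemies, it is $(2,2)$. She prefers to be alone under the 1-norm, but not under the Euclidean norm, since $\sqrt8<3$.

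## 3 The Stability Notion

We now define the stability requirements and the quantity that governs them.

### 3.1 Approximate Stability

A move is *peaceful* if the new coalition contains no enemy of the moving player. In a symmetric game with a strictly monotone norm, a newcomer harms exactly her enemies. In that case the peaceful moves are precisely the welcome ones.

**Definition 2.** Let $1\le\beta\le\alpha$. A coalition structure is *$(\alpha,\beta)$-stable* if every move, changing the moving player's vector from $z$ to $z'$, satisfies:

- **(S1)** $\|z\|\le\alpha\|z'\|$;
- **(S2)** $\|z\|\le\beta\|z'\|$ if the move is peaceful;
- **(S3)** $z'$ does not dominate $z$.

It is *$\alpha$-stable* if it is $(\alpha,\alpha)$-stable. It is *weakly $(\alpha,\beta)$-stable* if every move satisfies (S1), (S2), and the following special case of (S3):

- **(S3′)** if $z=(a,0)$ and $z'=(a',0)$, then $a\le a'$.

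Condition (S1) alone is the usual *$\alpha$-Nash stability*. Our existence results establish (S3), while our lower bounds need only (S3′).

For $\beta=1$, condition (S3′) follows from (S2). Hence weak $(1,1)$-stability is Nash stability. In symmetric games with a strictly monotone norm, weak $(\alpha,1)$-stability is individual stability together with $\alpha$-Nash stability.

### 3.2 The Threshold

For $\beta\ge1$, let

$$\kappa(\beta)=\max\{a+b/\beta : a,b\ge0,\ \|(a,b)\|=1\}.$$

This function is continuous and nonincreasing, and it does not depend on $\mu$. The vector $(1,0)$ and inequality (1) give $1\le\kappa(\beta)\le1+1/\beta$. In particular, $\kappa(1)\ge1$ and $\kappa(\varphi)\le\varphi$.

For the $p$-norm with $1<p\le\infty$ and $1/p+1/q=1$, Hölder's inequality and its equality case give $\kappa(\beta)=(1+\beta^{-q})^{1/q}$. The equation $\kappa(\rho)=\rho$ then reads $\rho^q=1+\rho^{-q}$. We obtain the following.

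**Observation 3.** There is a unique $\rho\in[1,\varphi]$ with $\kappa(\rho)=\rho$. For $\alpha\ge1$, we have $\alpha\ge\kappa(\alpha)$ if and only if $\alpha\ge\rho$. For the $p$-norm, $\rho=\varphi^{1-1/p}$ and $\kappa(1)=2^{1-1/p}$. Moreover, $\kappa(1)=1$ if and only if the norm agrees with the 1-norm on $\mathbb R^2_{\ge0}$.

## 4 The Notion's Background

An approximate equilibrium can be read as an exact equilibrium for slightly different costs. Rey and Rey reject several encodings because they make an additional friend harmful. It is therefore reasonable to insist that the modified costs still reward friends and penalize enemies. This is exactly what (S3) expresses.

**Proposition 4.** Let the norm be strictly monotone. A coalition structure $\Gamma$ is $\alpha$-stable if and only if there are strictly monotone functions $h_i$, with $\|u\|\le h_i(u)\le\alpha\|u\|$ for all $u\geq0$, such that $\Gamma$ is Nash-stable when each player $i$ minimizes $h_i(z_i(C))$.

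*Proof.* Given such functions, every move satisfies $\|z\|\le h_i(z)\le h_i(z')\le\alpha\|z'\|$, and strict monotonicity yields (S3).

Conversely, let $\Gamma$ be $\alpha$-stable and let $z=z_i(\Gamma(i))$. Put $h_i(u)=\|u\|$ if $u\le z$, and $h_i(u)=\alpha\|u\|$ otherwise. This function is strictly monotone, because the norm is and the set $\{u:u\le z\}$ is closed downwards. By (S3), a move leads either to $z$ itself or to some $z'\not\le z$. In the second case, (S1) gives $h_i(z')=\alpha\|z'\|\ge h_i(z)$. ∎

The next example shows why no potential that is linear in the two distances can track all improving moves.

**Example 5.** Under the Euclidean norm, the player of Example 1 prefers $(2,2)$ to $(3,0)$. A player with one friend and two tied enemies prefers $(1,0)$ to $(0,2)$. A linear cost $\lambda a+b$ agrees with the first preference only if $\lambda>2$, and with the second only if $\lambda<2$.

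Such a disagreement can be turned into a chase. We illustrate this with arbitrary positive symmetric weights. Unlike the weights in Section 6, they need not come from rankings.

**Example 6.** Let $\mu=1$ and $1\le\alpha<\kappa(\alpha^2)$. By continuity, there are $t,x,y>0$ with $t+x>\alpha\|(t,y)\|$ and $y>\alpha^2x$. Choose $f$ with $\alpha x<f<y/\alpha$, and choose $M>\alpha t$. There are five players.

- The pairs $12$, $23$, $34$, $45$ are friends, with weights $f,x,t,M$, respectively.
- The pair $13$ are enemies, with weight $y$.
- The pairs $15$ and $35$ are enemies, each with weight greater than $\alpha M$.

Suppose that a structure satisfies (S1). Player 4 is with 5, since otherwise joining 5 lowers her distance from at least $M$ to at most $t$. Likewise, 2 is with 1. Player 5 is with neither 1 nor 3, since she would leave to be alone. If 3 were not with 2, joining 2 would lower her distance from at least $t+x$ to $\|(t,y)\|$. So 3 is with 2 and 1. But then player 1 can lower her distance from at least $y$ to $f$ by leaving, a contradiction.

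For the $p$-norm, this rules out $\alpha$-Nash stability whenever $1\le\alpha<\psi^{1-1/p}$, where $\psi\approx1.466$ solves $\psi^3=\psi^2+1$.

## 5 Potential Analysis

All games in this section are symmetric. For $\lambda>0$, write $z_i(\Gamma(i))=(a_i,b_i)$ and define

$$\Phi_\lambda(\Gamma)=\sum_{i\in N}(\lambda a_i+b_i).$$

This is the potential of Bogomolnaia and Jackson (2002) for an auxiliary additive game. Each separated pair of friends and each united pair of enemies is counted twice. Therefore a move from $(a,b)$ to $(a',b')$ changes $\Phi_\lambda$ by

$$2\big((\lambda a'+b')-(\lambda a+b)\big). \tag{2}$$

We call $\Gamma$ *$\lambda$-optimal* if no move decreases $\Phi_\lambda$. Every minimizer of $\Phi_\lambda$ is $\lambda$-optimal.

### 5.1 Existence

Comparing the norm with a linear function gives only the factor $\kappa(1)$. We do better by also using the option of being alone. A player who has not taken this option has enough friends present to make up for her enemies, and any move loses all of those friends.

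**Lemma 7.** Let $\beta\ge1$, and suppose that the norm is exchangeable or that $\beta=1$. Every $\beta$-optimal coalition structure is $(\max\{\beta,\kappa(\beta)\},\beta)$-stable.

*Proof.* Consider a move from $z=(a,b)$ to $z'=(a',b')$. By (2),

$$\beta a+b\le\beta a'+b'. \tag{3}$$

This implies (S3). If the move is peaceful, then $b'=0$, and

$$\|z\|\le a+b\le\beta a+b\le\beta a'=\beta\|z'\|,$$

which is (S2). If $\beta=1$, then (S1) follows from $\|z\|\le a+b\le a'+b'\le\kappa(1)\|z'\|$.

Now let the norm be exchangeable, and let $W$ be the total weight of the player's friends. Being alone gives her the vector $(W,0)$. Hence $\beta a+b\le\beta W$, either by optimality or because she is alone already. Her present friends have weight $W-a$, and all of them are missing after the move. Thus

$$b\le\beta(W-a)\le\beta a'.$$

Write $b=\theta\beta a'$ with $\theta\in[0,1]$. By (3), $a\le(1-\theta)a'+b'/\beta$. Therefore, componentwise,

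$$z\ \le\ (1-\theta)\,\big(a'+b'/\beta,\ 0\big)+\theta\,\big(b'/\beta,\ \beta a'\big).$$

The first vector on the right has norm $a'+b'/\beta\le\kappa(\beta)\|z'\|$. For the second, exchangeability and $\beta\ge1$ give

$$\|(b'/\beta,\ \beta a')\|=\|(\beta a',\ b'/\beta)\|\le\beta\|z'\|.$$

Monotonicity and the triangle inequality now yield (S1). ∎

The lemma holds for arbitrary positive symmetric weights. The running time in the next theorem uses the bounded weights of the model.

**Theorem 8.** Let $1\le\beta\le\alpha$ and $\alpha\ge\kappa(\beta)$. Suppose that the norm is exchangeable or that $\beta=1$. Then every symmetric game has an $(\alpha,\beta)$-stable coalition structure. For fixed $d$, $\mu$, and $\beta$, one can be found in $\mathcal O(n)$ time.

*Proof.* By Lemma 7, it suffices to find a $\beta$-optimal structure. Start from singletons and perform moves that decrease $\Phi_\beta$.

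All weights lie in $\{1,\dots,d\}$, so the possible values of (2) form a finite set that does not depend on $n$. Each move therefore decreases the potential by at least a positive constant. The potential is nonnegative and initially $\mathcal O(n)$, so there are $\mathcal O(n)$ moves.

A player needs to inspect only the coalitions of the players she knows and the option of being alone, which takes constant time. Keep a list of players to be inspected, initially all of them. After each move, add the moving player and the at most $d$ players she knows. The total time is $\mathcal O(n)$. ∎

The definition of $\varphi$-optimality does not mention the norm, and $\kappa(\varphi)\le\varphi$ always holds. Hence we need not know which norm a player uses.

**Corollary 9.** Fix $\mu$. Every symmetric game has a coalition structure that is $\varphi$-stable for all exchangeable norms simultaneously, even if different players use different ones.

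### 5.2 Improvement Dynamics

The algorithm above follows the potential rather than the players' wishes. If the players move as they like, a larger factor is needed. Call a move *$\alpha$-improving* if it violates (S1).

**Proposition 10.** Let $\alpha\ge1$. Every sequence of $\alpha$-improving moves in every symmetric game is finite if and only if $\alpha\ge\kappa(1)$. Below this threshold, there is a cycle in a flat symmetric game.

*Proof.* If $\alpha\ge\kappa(1)$, an $\alpha$-improving move satisfies $a+b\ge\|z\|>\alpha\|z'\|\ge a'+b'$. It therefore decreases $\Phi_1$.

Let $\alpha<\kappa(1)$. By continuity and scaling, there are positive integers $a,b$ with $a+b>\alpha\|(a,b)\|$. Choose positive integers $f,e$ with $\mu e/f$ so close to $1$ that

$$(a+b)\min\{f,\mu e\}>\alpha\|(af,\ \mu be)\|.$$

Take $f+e$ blocks of $a$ *chasers* and $f+e$ blocks of $b$ *runners*. The members of chaser block $i$ and runner block $j$ are friends if $(j-i)\bmod(f+e)<f$, and enemies otherwise. Add two coalitions of players who will not move. Each contains $af$ common friends of all chasers and $be$ common enemies of all runners. All other pairs are neutral.

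Place all chasers and runners in the first of these coalitions. One by one, the runners move to the second, each going from $(0,\mu(a+b)e)$ to $(af,\mu be)$. The chasers then follow, each going from $((a+b)f,0)$ to $(af,\mu be)$. All these moves are $\alpha$-improving. Repeating them in the opposite direction closes a cycle. ∎

## 6 Stability Below the Threshold

We now show that Theorem 8 cannot be improved. Exchangeability is not needed for this.

**Theorem 11.** Fix a norm, $\mu>0$, and $1\le\beta\le\alpha<\kappa(\beta)$. There is a constant $d$ such that it is NP-hard to distinguish the following two cases for flat symmetric games in which each player knows at most $d$ others:

1. there is a $(1,1)$-stable coalition structure;
2. there is no weakly $(\alpha,\beta)$-stable coalition structure.

Both cases occur. For these games, the existence problems for $(\alpha,\beta)$-stability and for weak $(\alpha,\beta)$-stability are NP-complete.

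*Proof.* For fixed $d$, only finitely many vectors occur. The conditions of Definition 2 can thus be checked with a fixed table, and both problems lie in NP. Note that $\alpha<\kappa(\beta)\le2$.

**Parameters.** Since $\alpha<\kappa(\beta)$, there are $a,b>0$ with $a+b/\beta>\alpha\|(a,b)\|$. Choose $\xi$ with $0<\xi<b/\beta$ and $a+\xi>\alpha\|(a,b)\|$. For sufficiently large $m$, the positive integers $t=\lceil ma\rceil$, $x=\lceil m\xi\rceil$, and $y=\lceil mb/\mu\rceil$ satisfy

$$t+x>\alpha\,\|(t,\ \mu y)\|, \tag{4}$$

$$\mu(y-1)>\beta\,(x+1). \tag{5}$$

Put $r=2xy$ and $s=4r$. All these numbers are constants.

**The source problem.** We reduce from satisfiability of formulas with the following properties: each clause has two or three literals on distinct variables, each variable occurs in at most three clauses, and two clauses share at most one variable.

This problem is NP-hard by the construction of Tovey (1984). Start with a 3-SAT formula with three distinct variables per clause, and write every clause three times. Replace the $k\ge3$ occurrences of each variable by new variables $v_1,\dots,v_k$, and add the clauses $\neg v_j\vee v_{j+1}$ cyclically. The result is equisatisfiable and has all three properties.

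**Clause gadgets.** The game contains cliques of friends called *anchors*: one anchor $X_v$ for each variable $v$, and two anchors $K_c,K'_c$ for each clause $c$. Each clause $c$ also has the following *mobile* players.

- There are $x$ *drivers*, who are friends with one another. Each has $s$ friends in $K_c$, $s$ friends in $K'_c$, and $r$ friends in $X_v$ for each variable $v$ of $c$.
- There are $x$ groups of $y-1$ *chasers*. Each chaser is a friend of all drivers of $c$, and has $t$ friends in $K_c$ and $t$ friends in $K'_c$.
- There are $x$ groups of $y$ *runners*. Each runner is a friend of all drivers of $c$, and has one friend in $K_c$ and one friend in $K'_c$.

For each $j$, the chasers in group $j$ are enemies of the runners in group $j$. A driver has no enemies, and she has $(x-1)+x(y-1)+xy=r-1$ mobile friends.

**Anchors.** Every friendship between a mobile player and an anchor uses a separate member of that anchor, called a *link*. The number of links per anchor is bounded by a constant $\ell$.

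Let $H$ be the graph on the anchors with these edges:

- $K_cK'_c$ for every clause $c$;
- $K'_cX_v$ for every variable $v$ of $c$;
- $K_cK_{c'}$ whenever $c$ and $c'$ contain complementary literals.

Its maximum degree is at most $7$, so we can greedily find a proper colouring with colours $1,\dots,8$. For $k=1,\dots,8$ in turn, fix integers

$$R_k=\ell+\sum_{h<k}(7G_h+M_h),\qquad M_k>2(1+\mu)R_k,\qquad G_k>\frac{2(M_k+R_k)}{\mu}.$$

An anchor of colour $k$ consists of its links, $M_k$ *inner players*, and $G_h$ *guards* for each $H$-neighbour of colour $h<k$. These guards are enemies of all inner players of that neighbour. All pairs not mentioned are neutral.

An anchor of colour $k$ has at most $R_k$ links and guards in total, and each of its guards has at most $R_k$ enemies. The game is flat and symmetric, its degree is bounded by a constant, and it is constructed in polynomial time.

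We will use the following estimate twice. Suppose that all inner players of an anchor of colour $k$ share a coalition. There, a link or guard $i$ of this anchor misses at most $R_k$ friends and meets at most $R_k$ enemies. By (1),

$$\delta_i\le(1+\mu)R_k<M_k/2\ \text{ in that coalition},\qquad \delta_i\ge M_k\ \text{ elsewhere}. \tag{6}$$

**From a stable structure to an assignment.** Let $\Gamma$ be weakly $(\alpha,\beta)$-stable.

*Step 1: every anchor lies within one coalition, and $H$-neighbours lie in different coalitions.* We use downward induction on the colour. Let $K$ have colour $k$, and assume that every anchor of higher colour lies within one coalition.

An inner player of $K$ who shares a coalition with a neighbour of higher colour has distance at least $\mu G_k>2(M_k+R_k)$. Alone, she would have distance less than $M_k+R_k$. This contradicts (S1). All inner players of $K$ have the same enemies, and these lie in such neighbours. Hence no coalition containing an inner player of $K$ contains any of these enemies.

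Suppose that two inner players of $K$ lie in different coalitions $C$ and $C'$, with $|C\cap K|\le|C'\cap K|$. The one in $C$ has $|C\cap K|-1$ friends there and would have $|C'\cap K|$ in $C'$. This contradicts (S3′). So the inner players are together. By (6) and (S1), the links and guards of $K$ are with them, which completes the induction.

*Step 2: the drivers of a clause $c$ share a coalition, and it contains $K_c$ or $K'_c$.* Drivers have no enemies, so by (S3′) no driver can gain friends by moving. Away from $K_c$ and $K'_c$, a driver has at most $(r-1)+3r<s$ friends. She is therefore with one of these anchors.

By Step 1, all drivers of $c$ have the same number of non-driver friends in any given coalition $C$. Let $F(C)$ be this number plus the number of drivers of $c$ in $C$. Two drivers in different coalitions $C,C'$ would require both $F(C)-1\ge F(C')$ and $F(C')-1\ge F(C)$, which is impossible.

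*Step 3: the coalition of $K_c$ contains $X_v$ for some variable $v$ of $c$.* Suppose not. By Step 1, the coalition of $K'_c$ contains no such $X_v$ either. Of these two distinct coalitions, let $A$ be the one containing the drivers of $c$, and let $B$ be the other. All mobile players below belong to $c$.

A chaser outside $A$ misses at least $t+x$ friends. In $A$, her vector would be at most $(t,\mu y)$. By (4) and (S1), all chasers are in $A$.

Consequently, a runner's move to $B$ is peaceful and gives her the vector $(x+1,0)$. A runner in $A$ has distance at least $\mu(y-1)$, which contradicts (5) and (S2). A runner outside $A$ and $B$ has vector $(x+2,0)$, which contradicts (S3′). So all runners are in $B$.

A driver now has exactly

$$s+(x-1)+x(y-1)=s+xy-1$$

friends in $A$, and she would have $s+xy$ in $B$. This contradicts (S3′).

*Step 4: the assignment.* For each clause $c$, choose a variable $v$ as in Step 3, and set it so that its literal in $c$ is true. If two clauses $c,c'$ gave $v$ opposite values, the $H$-neighbours $K_c$ and $K_{c'}$ would both be in the coalition of $X_v$, contrary to Step 1. Hence the formula is satisfiable.

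**From an assignment to a stable structure.** Take a satisfying assignment. For each clause $c$, choose a variable $v(c)$ whose literal in $c$ is true. Form the following coalitions:

- for each variable $v$, the anchor $X_v$ together with $K_c$, the drivers of $c$, and the chasers of $c$, for all $c$ with $v(c)=v$;
- for each clause $c$, the anchor $K'_c$ together with the runners of $c$.

Two clauses with the same chosen variable contain the same literal of it and share no other variable. Their anchors are therefore not adjacent in $H$. It follows that all $H$-neighbours are apart. We check that every move strictly increases the moving player's distance.

- An inner player has distance $0$, and any move makes her miss friends.
- For links and guards, the claim follows from (6).
- A driver has at least $s+r$ friends present. She would have $s+xy<s+r$ with $K'_c$, and at most $r$ anywhere else.
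- A chaser has vector $(t,0)$. After any move, she misses at least $t+x$ friends.
- A runner has vector $(x+1,0)$. With the drivers, her distance would be at least $\mu(y-1)>x+1$. Anywhere else, she would miss $x+2$ friends.

By monotonicity, a move that increases the distance cannot lead to a dominating vector. The structure is therefore $(1,1)$-stable.

Satisfiable formulas thus yield the first case of the theorem, and unsatisfiable formulas yield the second. Since $(1,1)$-stability implies $(\alpha,\beta)$-stability, both existence problems are NP-hard. ∎

Combining Theorems 8 and 11 with Observation 3 and the remarks after Definition 2 gives the announced thresholds.

**Corollary 12.** Let $\alpha\ge1$ and $\mu>0$.

1. For an exchangeable norm, every symmetric game has an $\alpha$-stable coalition structure if and only if $\alpha\ge\rho$. For the $p$-norm with $1\le p\le\infty$, this threshold is $\varphi^{1-1/p}$.
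2. For a strictly monotone norm, every symmetric game has a coalition structure that is both individually stable and $\alpha$-Nash-stable if and only if $\alpha\ge\kappa(1)$. For the $p$-norm with $1\le p<\infty$, this threshold is $2^{1-1/p}$.

Below either threshold, the corresponding existence problem is NP-complete for flat symmetric games with some constant bound on the number of known players.

The maximum norm shows that the factor in Corollary 9 is optimal. Moreover, Theorem 11 applies with $\alpha=\beta=1$ whenever the norm differs from the 1-norm on $\mathbb R^2_{\ge0}$. For all these norms, deciding whether a Nash-stable outcome exists is NP-complete even in flat symmetric games.

## 7 Conclusion and Future Work

We have determined how much stability symmetric distance-based games lose when the sum of the two distances is replaced by an exchangeable norm. If gains without a trade-off remain forbidden, the loss is the fixed point of $\kappa$, which never exceeds the golden ratio. A biased linear potential attains this factor, and every smaller factor makes existence NP-complete.

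Three questions remain open. First, what is the threshold for (S1) alone? For arbitrary symmetric weights, Example 6 and Lemma 7 place it between $\psi^{1-1/p}$ and $\varphi^{1-1/p}$, that is, between about $1.21$ and $1.27$ for the Euclidean norm. Second, what is the threshold for $\beta>1$ when the norm is not exchangeable? Theorem 11 still gives a lower bound there. Third, our degree bound is large and depends on the parameters. It would be interesting to know the least number of known players for which a symmetric Euclidean game can lack a Nash-stable outcome.

## References

Anshelevich, E. and S. Sekar (2014). Approximate equilibrium and incentivizing social coordination. *Proc. AAAI*. arXiv:1404.4718.

Banerjee, S., H. Konishi, and T. Sönmez (2001). Core in a simple coalition formation game. *Social Choice and Welfare* 18, 135–153.

Bilò, V., A. Fanelli, M. Flammini, G. Monaco, and L. Moscardelli (2018). Nash stable outcomes in fractional hedonic games: Existence, efficiency and computation. *Journal of Artificial Intelligence Research* 62, 315–371.

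Bogomolnaia, A. and M. O. Jackson (2002). The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 201–230.

Chen, H.-L. and T. Roughgarden (2009). Network design with weighted players. *Theory of Computing Systems* 45, 302–324.

Chen, J., G. Csáji, S. Roy, and S. Simola (2023). Hedonic games with friends, enemies, and neutrals: Resolving open questions and fine-grained complexity. *Proc. AAMAS*. arXiv:2203.09655.

Harks, T. and M. Klimm (2012). On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37, 419–436.

Kerkmann, A. M., J. Lang, A. Rey, J. Rothe, H. Schadrack, and L. Schend (2020). Hedonic games with ordinal preferences and thresholds. *Journal of Artificial Intelligence Research* 67, 705–756.

Peters, D. and E. Elkind (2015). Simple causes of complexity in hedonic games. *Proc. IJCAI*. arXiv:1507.03474.

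Rahn, M. and G. Schäfer (2015). Efficient equilibria in polymatrix coordination games. *Proc. MFCS*.

Rey, A. and L. Rey (2022). FEN-hedonic games with distance-based preferences. arXiv:2201.13158.

Suksompong, W. (2015). Individual and group stability in neutral restrictions of hedonic games. *Mathematical Social Sciences* 78, 1–5.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 85–89.
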